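# On Convergence of Semantic Generalizations of Partial Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A program synthesized from examples will sooner or later be run on an input about which the examples say nothing. If the intended function is total, further examples will decide what the program should have done. If it is partial, there are inputs on which no example will ever appear, and it is customary [2] to accept a program for any extension of the function.

Haraguchi [1] distinguished two kinds of success for automatic programming by examples (APE). In a syntactic generalization, the machine returns one correct program from all rich enough example sets. In a semantic generalization, the programs may vary as long as each is correct. He explains the second name by observing that, for a total function, all these programs compute the same function. For a partial function they need not. We ask whether this freedom is ever necessary. *Can every semantic generalizer be replaced by one whose programs eventually compute a single extension of the intended function?* We show that this can always be done up to a finite table, but that in general the size of the table has no recursive bound.

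Semantic generalization is a form of behaviourally correct identification [3,4]. That notion is mostly studied for total functions and for languages, where the correct hypothesis is unique and our question does not arise. The closest earlier question, due to Osherson, Stob and Weinstein [5], concerns a learner which vacillates among finitely many grammars with finitely many errors each. Fulk, Jain and Osherson [6] showed that the grammars can be made to generate one finite variant of the target if the number of errors is bounded, and Beros [7] showed that this fails without a bound. Case [8] proved a hierarchy on the number of final grammars. Kalavasis, Mehrotra and Velegkas [9] separated stable from unstable language generators that may omit finitely many strings. In our problem the hypotheses make no errors, and the number of programs is unrestricted.

In Section 2, we define convergence. In Section 3, we prove that every semantic generalizer can be replaced by one whose hypotheses converge pointwise to an extension $\phi_j$ of the target and eventually stay in Haraguchi's class $DU(j)$ of finite modifications of $\phi_j$. In Section 4, we construct classes of 0-1 valued partial recursive functions on which the modifications cannot be removed or recursively bounded. We also show that any finite pattern of disagreement among correct hypotheses can be forced. The resulting criteria are ordered exactly as finite graphs are ordered by homomorphisms. In Section 5, we prove that a class admits a convergent generalizer if and only if some semantic generalizer eventually uses, on each member, finitely many functions which conflict at finitely many arguments. Neither finiteness condition suffices alone.

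## 2. Semantic and convergent generalizations

**Notation.** Partial functions are identified with their graphs. $D$ is the set of finite partial functions on $\mathbb N$, and $D(f)$ is the set of finite subsets of $f$. The restriction of $f$ to arguments below $k$ is $f|k$. A statement holds *for all large* $d\in D(f)$ if there is $c\in D(f)$ such that it holds whenever $c\subseteq d\in D(f)$. A finite conjunction of such statements again holds for all large $d$.

A *machine* is a partial recursive map $M$ from $D$ to programs. Its *hypothesis* on $d$ is the function $M[d]=\phi_{M(d)}$, taken to be empty if $M(d)$ is undefined. The finite part of $M[d]$ enumerated in $t$ steps is $M[d]_t$. We put
$$G(M,f,c)=\{M[d] : c\subseteq d\in D(f)\}.$$
Two partial functions *differ* at $x$ unless both are undefined or both have the same value there. They *conflict* at $x$ if both are defined and they differ. The number of arguments at which $g$ and $h$ differ is $\delta(g,h)$.

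As in [1], $\phi_{du(j,d)}$ is $\phi_j$ overwritten by the table $d$, and $DU(j)=\{\phi_{du(j,d)}:d\in D\}$. A machine is *feasible* if always $M[d]\supseteq d$. Overwriting $M[d]$ by $d$ gives a total feasible machine and changes no hypothesis that already extends $d$.

**Definition 1.** (Semantic generalization [1])

$M$ *semantically generalizes* $f$ if $M[d]\supseteq f$ for all large $d\in D(f)$.

**Definition 2.** (Convergent generalization)

$M$ generalizes $f$ *within* $m$ if it semantically generalizes $f$ and there is a partial function $g$ with $\delta(M[d],g)\le m$ for all large $d\in D(f)$. For $m=0$ we say that $M$ *converges* on $f$.

**Definition 3.** (Generalization along a graph)

The *conflict graph* of a set of partial functions joins two of them when they conflict somewhere. Let $H$ be a finite nonempty simple graph. $M$ generalizes $f$ *along* $H$ if, for some $c\in D(f)$, the set $G(M,f,c)$ is finite, consists of extensions of $f$, and has a conflict graph which maps homomorphically into $H$.

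In each sense, a machine generalizes a class if it generalizes every member. We write $\mathrm{CONV}^m$ and $\mathrm{SEM}(H)$ for the collections of classes generalizable within $m$ and along $H$, respectively.

A syntactic generalization, in which the program $M(d)$ itself is correct and constant for all large $d$, is convergent. Convergent generalization is strictly more powerful. Indeed, the class of total functions almost all of whose values are programs for them is not identifiable in the limit [4], while the machine which returns the value at the greatest argument of $d$ converges on it.

Any obstacle to convergence on partial recursive functions must be computational, since with an oracle for the halting problem one could return the least $j$ with $\phi_j\supseteq d$.

## 3. Convergence up to a finite table

We first ask how near to convergence an arbitrary machine can be brought. The program constructed below uses its input as a clock while it looks for an earlier hypothesis that fits the examples. This device comes from Harrington's proof that all recursive functions can be identified with finitely many errors in each hypothesis (see [4]). Here we can avoid errors, because a search that is cut short still ends at a correct hypothesis.

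**Theorem 1.** *For every machine $M$ there is a total machine $M'$ with the following property. Whenever $M$ semantically generalizes $f$, there is $j$ with $\phi_j\supseteq f$ such that*

1. *$f\subseteq M'[d]\in DU(j)$ for all large $d\in D(f)$, and*
2. *for each $x$, $M'[d]$ and $\phi_j$ do not differ at $x$ for all large $d\in D(f)$.*

**Proof.** We may assume that $M$ is feasible. For $x\in\mathrm{domain}(d)$ let $M'[d](x)=d(x)$. For other $x$, let $k(d,x)$ be the least $k\le x$ with
$$d|x\subseteq M[d|k]_{x+|d|},$$
and let $k(d,x)=x$ if there is none. Search for $k\le k(d,x)$ and $y$ such that
$$d|x\cup\{(x,y)\}\subseteq M[d|k],$$
and let $M'[d](x)$ be the first $y$ found. The search is to depend only on $x$, $d|x$ and $k(d,x)$.

If $f$ is finite, we take $c=f$ and $\phi_j=M'[f]$. So let $f$ be infinite. Choose $k^*$ such that $M[d]\supseteq f$ whenever $f|k^*\subseteq d\in D(f)$. Let $k_0\le k^*$ be least with $M[f|k_0]\supseteq f$, and put $g_0=M[f|k_0]$. Choose $x_0\ge k^*$ such that, for each $k<k^*$, the inclusion $f|x_0\subseteq M[f|k]$ implies $f\subseteq M[f|k]$.

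Let $f|x_0\subseteq d\in D(f)$ and $x\ge x_0$. Call $k\le x$ *admissible* if $d|x\subseteq M[d|k]$. Every admissible $k$ satisfies $M[d|k]\supseteq f$. This follows from the choice of $k^*$ if $k\ge k^*$, and from the choice of $x_0$ otherwise. Hence $k_0$ is the least admissible number. By feasibility $k(d,x)$ is admissible, so $k_0\le k(d,x)$. We obtain two facts, both of which are trivial when $x\in\mathrm{domain}(d)$.

- (i) If $g_0(x)$ is defined, so is $M'[d](x)$. If $f(x)$ is defined, then $M'[d](x)=f(x)$.
- (ii) If $d|x\subseteq M[f|k_0]_{x+|d|}$, then $M'[d]$ and $g_0$ do not differ at $x$, because the search can use only $k_0$.

For fixed $d$, the premise of (ii) holds for almost all $x$. For fixed $x$, it holds for all large $d$.

Next let $x<x_0$. If $x\in\mathrm{domain}(f)$, then $M'[d](x)=f(x)$. Otherwise, for all large $d$, we have $d|x=f|x$, and $k(d,x)$ is the least $k\le x$ with $f|x\subseteq M[f|k]$. Thus $M'[d]|x_0$ is one and the same finite function for all large $d$.

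Let $\phi_j$ be this finite function below $x_0$, and $g_0$ from $x_0$ on. Then $\phi_j\supseteq f$ and (2) holds. For all large $d$, the function $M'[d]$ extends $f$, is defined wherever $\phi_j$ is, and differs from $\phi_j$ at finitely many arguments. This is (1). ∎

## 4. Classes on which no machine converges

Can the tables in Theorem 1 be dispensed with? Our counterexamples follow the familiar plan [3,4] of letting late examples name correct programs. However, we must make a machine contradict *itself* on a function which it generalizes correctly.

The idea is to offer the machine a function, called a lure, until it predicts the value 0 at an argument it has not been shown. We repeat this with new lures, and the arguments so obtained receive the value 1 in a further lure. Eventually the machine predicts 1 at one of them without having been shown it. We keep the examples that caused the two predictions, and leave that argument out of the domain.

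Even numbers will be called *labels*, and odd numbers *test points*. Each construction below enumerates partial functions $h_a$, uniformly in the label $a$. Its *reader* is the total machine $R$ for which $R[d]$ is $h_a$ overwritten by $d$, where $a$ is the greatest label in $\mathrm{domain}(d)$. If there is no such label, $R[d]=d$. The following is immediate.

> **(R)** Suppose that $\mathrm{domain}(f)$ contains infinitely many labels, and that $h_a\supseteq f$ for all these labels outside a finite set $E$. Then, for all large $d\in D(f)$, we have $R[d]=h_a$ for some label $a\in\mathrm{domain}(f)\setminus E$.

A *row* of length $q\ge1$ is a partial function from $\{1,\dots,q\}$ to $\{0,1\}$. A *pattern* is a nonempty list $A=(A_1,\dots,A_n)$ of rows of one length $q$. A *site* is a tuple $X=(x_1,\dots,x_q)$ of distinct test points, and we write
$$A_u[X]=\{(x_i,A_u(i)) : i\in\mathrm{domain}(A_u)\}.$$

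A construction dovetails countably many processes. A number is *fresh* if no process has taken it before. The processes call the procedures $P_0,\dots,P_n$ below, which depend on a machine $M$, a pattern $A$ and a partial recursive function $\kappa$ from $D$ to the positive integers. The argument $b$ is a 0-1 valued finite function on numbers already taken. A call returns a finite set of sites and a finite set of lures.

**$P_0(b)$:** Take a site $X$ of fresh test points and return $(\{X\},\emptyset)$.

**$P_v(b)$, for $v\ge1$:** Open a *lure $L$ of row $v$*, with $L=b$ initially. In round $j=1,2,\dots$ do the following.

- CALL: Call $P_{v-1}(b)$, and let $(\mathcal X_j,\Lambda_j)$ be the result.
- GROW: Add $A_v[X]$ to $L$ for each $X\in\mathcal X_j$. Add also $(a,0)$ for a fresh label $a$, which $L$ is said to *own*. Enumerate $L$ into $h_{a'}$ for every label $a'$ that $L$ owns.
- TEST: Look for a set $d$ with $b\subseteq d\subseteq L$, for which $\kappa(d)$ is computed within $j$ steps, and for a set $J\subseteq\{1,\dots,j\}$ of size $\kappa(d)$. We require that every site $X\in\bigcup_{i\in J}\mathcal X_i$ avoid $\mathrm{domain}(d)$ and satisfy $A_v[X]\subseteq M[d]_j$. If such $d$ and $J$ exist, take the first, put $d_L=d$, and return
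$$\Big(\bigcup_{i\in J}\mathcal X_i,\ \{L\}\cup\bigcup_{i\in J}\Lambda_i\Big).$$

Distinct sites are disjoint, so every lure is single-valued. A lure is *endless* if it goes through infinitely many rounds. An endless lure $L$ is a 0-1 valued partial recursive function, and $h_a=L$ for each label it owns. By (R), the reader converges on it.

We prepare two lemmas about these procedures.

**Lemma 1.** *If $\kappa$ is total and $M$ semantically generalizes every endless lure, then every call made with $M$ and $\kappa$ returns.*

**Proof.** We use induction on $v$, the case $v=0$ being clear. Suppose that a call $P_v(b)$ does not return. Its subcalls do, so its lure $L$ is endless. Hence there is $d$ with $b\subseteq d\in D(L)$ and $M[d]\supseteq L$. The domain of $d$ meets the sites of only finitely many rounds. Let $J$ consist of $\kappa(d)$ other rounds. Then $d$ and $J$ pass TEST in every sufficiently late round, which is a contradiction. ∎

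**Lemma 2.** *Suppose that $P_v(b)$ returns $(\mathcal X,\Lambda)$, and let $Z$ be the set of points of the sites in $\mathcal X$. Let $b^+$ be the union of $b$ and the lures in $\Lambda$, with all pairs whose argument is in $Z$ removed. Then $b^+$ is single-valued, and $b\subseteq d_L\subseteq b^+$ for each $L\in\Lambda$.*

*If $\kappa$ is constantly 1, then $\mathcal X$ consists of one site $X$, and $\Lambda$ has one lure of each row $u\le v$. This lure $L$ has restriction $A_u[X]$ to $X$, and $M[d_L]\supseteq A_u[X]$.*

**Proof.** The first part follows from three assertions, which we prove by induction on $v$.

- The points of $Z$, and all arguments of lures in $\Lambda$ outside $\mathrm{domain}(b)$, were taken during the call.
- Outside $\mathrm{domain}(b)\cup Z$, the domains of these lures are pairwise disjoint.
- The domain of each $d_L$ avoids $Z$.

They are trivial for $v=0$. For $v\ge1$, different subcalls take different numbers. So a lure in $\Lambda_i$ is undefined at all numbers taken by other subcalls, and at the labels owned by the new lure. Among the numbers taken by the $i$-th subcall, the new lure uses only points of sites in $\mathcal X_i$, and for $i\in J$ these belong to $Z$. Finally, TEST makes the example set of the new lure avoid $Z$. With the induction hypothesis, this gives all three assertions.

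The second part follows by induction from TEST, because $J$ is then a singleton. ∎

We can now describe the *standard construction*. It is given a recursive sequence $A^0,A^1,\dots$ of patterns and an effective list of pairs $(M,\kappa)$, and it runs one process for each pair. The process starts with $b_0=\emptyset$. At stage $s$ it calls $P_n(b_s)$ with the pattern $A^s$, where $n$ is the number of rows of $A^s$. If the call returns, the process puts $b_{s+1}=b_s^+$ and enumerates $b_{s+1}$ into $h_a$ for every label $a\in\mathrm{domain}(b_{s+1})$. If all stages are completed, the process *yields* $f=\bigcup_s b_s$.

The class $C$ of the construction consists of all endless lures and all yielded functions. Its members are 0-1 valued and partial recursive. A yielded function $f$ is undefined on the sites returned at each stage, since later stages add only fresh arguments. It has infinitely many labels. Each such label $a$ is owned by a lure $L$ returned at some stage, and $h_a=f\cup L$. This is single-valued, because $L$ is contained in $f$ outside the sites of that stage. By (R), *the reader semantically generalizes $C$.*

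Suppose now that the list consists of all machines, each paired with $\kappa=1$. For a yielded function, let $X^s$ be the site returned at stage $s$. The labels owned by the lure of row $u$ returned at that stage satisfy
$$h_a=f\cup A^s_u[X^s].\tag{1}$$
If $M$ semantically generalizes $C$, then its process yields some $f$ by Lemma 1. By Lemma 2 there are sets $d^s_u$ with
$$b_s\subseteq d^s_u\in D(f)\quad\text{and}\quad M[d^s_u]\supseteq A^s_u[X^s].\tag{2}$$
Note that each $c\in D(f)$ is contained in $b_s$ for almost all $s$.

**Theorem 2.** *There is a semantically generalizable class $C$ of 0-1 valued partial recursive functions with the following property. For every $M$ that semantically generalizes $C$ there is $f\in C$ such that, for every pattern $(A_1,\dots,A_n)$ and every $c\in D(f)$, there are a site $X$ and $g_1,\dots,g_n\in G(M,f,c)$ with $g_u\supseteq A_u[X]$ for all $u$. In particular, no machine converges on all members of $C$.*

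**Proof.** Use $\kappa=1$ and a sequence in which every pattern occurs infinitely often, and apply (2). The pattern with the two rows $(0)$ and $(1)$ gives the last assertion. ∎

A machine might still keep its tables small in comparison with the examples it has received. The next theorem excludes this.

**Theorem 3.** *There is a semantically generalizable class $C$ of 0-1 valued partial recursive functions with the following property. For every $M$ that semantically generalizes $C$ and every total recursive $\beta:D\to\mathbb N$, there is $f\in C$ for which no partial function $g$ satisfies $\delta(M[d],g)\le\beta(d)$ for all large $d\in D(f)$.*

**Proof.** Use the pattern $A_1=(0)$, $A_2=(1)$ at every stage, and list all pairs $(M,\beta+1)$ with $\beta$ partial recursive. For $M$ and $\beta$ as in the statement, the process yields some $f$ by Lemma 1. Suppose that $\delta(M[d],g)\le\beta(d)$ whenever $c\subseteq d\in D(f)$, and consider a stage $s$ with $c\subseteq b_s$.

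Let $d$ be the example set of the returned lure of row 2. It comes with $\beta(d)+1$ subcalls. Each of them returned one lure, with example set $d_i$, and a set $Z_i$ of $\beta(d_i)+1$ test points. The $Z_i$ are disjoint. On $Z_i$ the function $M[d_i]$ is constantly 0, and $M[d]$ is constantly 1. By Lemma 2, $d$ and all $d_i$ lie between $c$ and $f$.

Since $\delta(M[d_i],g)\le\beta(d_i)$, the function $g$ has the value 0 somewhere on each $Z_i$. Hence $\delta(M[d],g)\ge\beta(d)+1$, a contradiction. ∎

By choosing the patterns we can also determine the inclusions within each of the two families of criteria of Section 2.

**Theorem 4.**

1. *$\mathrm{CONV}^m\subsetneq\mathrm{CONV}^{m+1}$ for every $m\ge0$.*
2. *$\mathrm{SEM}(H)\subseteq\mathrm{SEM}(H')$ if and only if there is a homomorphism from $H$ to $H'$.*
3. *For every $n\ge1$, some class is semantically generalized by a machine which eventually uses at most $n+1$ functions on each member, but by no machine which eventually uses at most $n$ on each member.*

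*All separations are witnessed by classes of 0-1 valued partial recursive functions.*

**Proof.** In each case we use $\kappa=1$ and one pattern $A$ at all stages.

For part 1, let $A$ consist of all $2^{m+1}$ total rows of length $m+1$. By (R) and equation (1), the reader generalizes each yielded $f$ within $m+1$, with $g=f$. It converges on endless lures, so $C\in\mathrm{CONV}^{m+1}$. Now let $M$ semantically generalize $C$, let $f$ be yielded by its process, and let $g$ be any partial function. For each $s$ there is a row $u$ such that $A_u[X^s]$ differs from $g$ at every point of $X^s$. By (2), $\delta(M[d^s_u],g)\ge m+1$. Thus $C\notin\mathrm{CONV}^m$.

For part 2, the "if" direction follows by composing homomorphisms. Suppose that there is no homomorphism from $H$ to $H'$, so that $H$ has an edge. Let $A$ have a row for each vertex of $H$ and a column for each edge. In the column of an edge, one endpoint has the value 0, the other has the value 1, and all remaining rows are undefined.

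We make one addition to the construction. When a process has completed stages $s$ and $t$, it enumerates $A_u[X^t]$ into $h_a$ for each label $a$ owned by the lure of row $u$ returned at stage $s$. The procedures never consult the $h_a$, so (2) is unaffected. Equation (1) becomes
$$h_a=g_u,\qquad\text{where } g_u=f\cup\bigcup_t A_u[X^t].$$
The functions $g_u$ and $g_v$ conflict only if $uv$ is an edge. By (R), $C\in\mathrm{SEM}(H)$.

Suppose that $M$ generalizes $C$ along $H'$. Let $f$ be yielded by its process, let $c$ be as in Definition 3, and take $s$ with $c\subseteq b_s$. By (2), the map $u\mapsto M[d^s_u]$ is a homomorphism from $H$ into the conflict graph of $G(M,f,c)$. That graph maps into $H'$, which is a contradiction.

For part 3, apply the last construction to the complete graph $K_{n+1}$. On a yielded function the reader eventually uses only $g_1,\dots,g_{n+1}$, and on an endless lure it converges. For any semantic generalizer $M$ of the class, the $n+1$ hypotheses $M[d^s_u]$ are pairwise distinct at every stage $s$. ∎

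Every countable partial order embeds in the homomorphism order of finite graphs [10]. Hence every countable partial order occurs among the criteria $\mathrm{SEM}(H)$ under inclusion. On classes of total functions, all these criteria coincide.

**Remark.** The failure of convergence is not caused by feeding sets instead of sequences. Let the machines $M$ read finite sequences of examples. Give $P_v$ a sequence $\sigma$ of members of $b$ as a further parameter. Let TEST look, in place of $d$, for a sequence $\rho$ of at most $j$ members of $L$ which extends $\sigma$. Use $\kappa=1$ and the rows $(0),(1)$, and let stage $s$ treat the first sequence over $b_s$ not yet treated.

Suppose that almost all hypotheses of $M$ are correct on every presentation of every member of the resulting class. The proof of Lemma 1 applies, since any presentation of an endless lure that begins with $\sigma$ supplies a suitable $\rho$. The proof of Lemma 2 puts the members of the returned sequences in $b^+$. Thus every sequence $\sigma$ from the yielded $f$ has two extensions from $f$ with conflicting hypotheses, one of which differs from $M[\sigma]$. Alternating such extensions with an enumeration of $f$ gives a presentation on which the hypothesis, as a function, changes infinitely often.

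## 5. The two obstacles to convergence

The machines of Section 4 are forced into conflicts at infinitely many arguments. Suppose instead that a machine eventually uses finitely many functions and that they do not conflict. We would like to return their union, in the manner of the usual amalgamation of finitely many programs (see [4]).

The difficulty is that there may be infinitely many programs, and we cannot recognize which example sets are large enough. The sets which miss one essential example may produce infinitely many further functions. The following lemma gives a partial union which settles even on such a family.

**Lemma 3.** *Let $(W_a)_{a\in\mathbb N}$ be uniformly recursively enumerable. From $k$ and a finite set $F$ one can effectively enumerate a set $U(k,F)\subseteq\bigcup_{a\in F}W_a$ with the following properties, for every $k$ and every $I\subseteq\mathbb N$.*

1. *There is a finite $F_0\subseteq I$ such that $U(k,F)$ is the same for all finite $F$ with $F_0\subseteq F\subseteq I$.*
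2. *If $\{W_a:a\in I\}$ has at most $k$ members, this set is $\bigcup_{a\in I}W_a$.*

**Proof.** Order the pairs $(a,z)$ by their codes. The *greedy list* of a family $(V_a)$ is the sequence $(a_1,z_1),(a_2,z_2),\dots$ in which $(a_i,z_i)$ is the least pair with
$$z_i\in V_{a_i}\setminus(V_{a_1}\cup\dots\cup V_{a_{i-1}}).$$
The list ends when there is no such pair or when its length is $k$. Let $W_{a,t}$ be the finite part of $W_a$ enumerated in $t$ steps, with $W_{a,t}=\emptyset$ for $a>t$. At time $t$, compute the greedy list of $(W_{a,t})_{a\in F}$, and enumerate $W_{a,t}$ into $U(k,F)$ for each index $a$ on it.

Let $(a_1,z_1),\dots,(a_l,z_l)$ be the greedy list of $(W_a)_{a\in I}$. Only finitely many pairs precede these, so the choice of these $l$ pairs is determined by finitely many questions of the form "$z\in W_a$?". Choose $t_0\ge a_1,\dots,a_l$ by which all these questions have their final answers, and put $F_0=I\cap[0,t_0]$. If $F_0\subseteq F\subseteq I$ and $t\ge t_0$, induction on $i\le l$ shows that the list at time $t$ begins with these $l$ pairs. Thus $U(k,F)\supseteq W_{a_1}\cup\dots\cup W_{a_l}$.

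If $l<k$, this union is $\bigcup_{a\in I}W_a$, and so $U(k,F)$ equals it. If $l=k$, the times $t\ge t_0$ contribute exactly $W_{a_1}\cup\dots\cup W_{a_k}$, and the contribution of earlier times depends only on $F_0$. This proves (1). The sets $W_{a_i}$ are distinct, so under the assumption of (2) either $l<k$ or they exhaust the family. This proves (2). ∎

**Theorem 5.** *A class is in $\mathrm{CONV}^0$ if and only if it is semantically generalized by a machine $M$ such that each member $f$ has some $c\in D(f)$ for which*

- *(a) $G(M,f,c)$ is finite, and*
- *(b) there are only finitely many arguments at which two members of $G(M,f,c)$ conflict.*

*In particular, $\mathrm{SEM}(K_1)=\mathrm{CONV}^0$.*

**Proof.** A convergent machine satisfies (a) and (b). Conversely, let $M$ be given. We identify finite functions with their codes and apply Lemma 3 to $W_e=M[e]$. Put
$$F_k(d)=\{e : d|k\subseteq e\subseteq d\}.$$
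Say that $d$ *refutes* $j$ if, for some $e,e'\in F_j(d)$, the functions $M[e]_{|d|}$ and $M[e']_{|d|}$ conflict at an argument $x\ge j$. Let $j(d)$ be the least number not refuted by $d$. It exists because $F_j(d)=\{d\}$ for large $j$. Define
$$S(d)=d|j(d)\ \cup\ \Big\{(x,y)\in\bigcup_{k\ge j(d)}U(k,F_k(d)) : x\ge j(d)\Big\}.$$
Let $M'[d](x)$ be $d(x)$ if this is defined, and otherwise the first $y$ found with $(x,y)\in S(d)$. Being feasible, $M'$ converges on every finite function.

Let $f$ be an infinite member of the class, and put $I_k=\{e\in D(f):e\supseteq f|k\}$. These sets decrease with $k$. So we can choose $m$ such that the functions $M[e]$, $e\in I_m$, all extend $f$, are at most $m$ in number, and have no conflict at any $x\ge m$. Let $j_0\le m$ be the least $j$ such that the functions $M[e]$, $e\in I_j$, have no conflict at any $x\ge j$.

If $f|m\subseteq d\in D(f)$ and $k\le m$, then $F_k(d)=\{e\in I_k:e\subseteq d\}$. Any given finite subset of $I_k$ is therefore contained in $F_k(d)$ for all large $d$. Hence the following hold for all large $d$.

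- Every $j<j_0$ is refuted and $j_0$ is not, so $j(d)=j_0$.
- By Lemma 3, for $j_0\le k\le m$ the set $U(k,F_k(d))$ is a set $U_k$ independent of $d$, and $U_m=\bigcup_{e\in I_m}M[e]$.
- For every $k>m$ we have $F_k(d)\subseteq I_m$, and so $U(k,F_k(d))\subseteq U_m$.

Thus, for all large $d$, the set $S(d)$ equals
$$g=f|j_0\ \cup\ \{(x,y)\in U_{j_0}\cup\dots\cup U_m : x\ge j_0\}.$$
Each $U_k$ here is contained in $\bigcup_{e\in I_{j_0}}M[e]$, so $g$ is single-valued by the choice of $j_0$. It extends $f$ because $U_m\supseteq f$. Therefore $M'[d]=g$ for all large $d$. ∎

Condition (a) alone does not suffice, by Theorem 4(3) with $n=1$. Condition (b) alone does not suffice either, even if there are no conflicts at all.

**Theorem 6.** *There is a class $C$ of 0-1 valued partial recursive functions such that*

1. *some machine $R$ semantically generalizes $C$, and each $f\in C$ has $c\in D(f)$ for which no two members of $G(R,f,c)$ conflict;*
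2. *for every $M$ that semantically generalizes $C$, there is $f\in C$ such that $G(M,f,c)$ is infinite for all $c\in D(f)$.*

**Proof.** We use the pattern with the single row $(0)$, and $\kappa=1$. By Lemma 2, a returning call $P_1(b)$ gives a test point $x$, a lure $L=b^+\cup\{(x,0)\}$, and a set $d$ with $b\subseteq d\subseteq b^+$ and $M[d](x)=0$.

For each machine $M$ we run a process in phases $p=0,1,\dots$, starting with $e_0=\emptyset$. Phase $p$ puts $b_0=e_p$ and performs the following for $s=0,1,\dots$.

- STEP: Call $P_1(b_s)$, obtaining $x_s$, $L_s$ and $d_s$. Put $b_{s+1}=b_s^+$, and enumerate $b_{s+1}$ into $h_a$ for each label $a$ in its domain.
- CHECK: Look for $r<t\le s$ with $(x_t,0)\in M[d_r]_s$. If there is such a pair, take the first and put $e_{p+1}=b_t\cup\{(x_t,1)\}$. Enumerate $e_{p+1}$ into $h_a$ for each label $a$ in its domain, and end the phase.

The value 1 is introduced only by CHECK. The corresponding pair $(x_t,0)$ belongs to no $b_s$, and it enters $h_a$ only for labels $a$ owned by $L_t$. These labels occur neither in $e_{p+1}$ nor in later phases. Hence all $e_p$ and all $h_a$ are single-valued.

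Let $C$ consist of the endless lures, the unions $\bigcup_s b_s$ over phases with infinitely many steps, and the unions $\bigcup_p e_p$ over processes with infinitely many phases. The reader converges on the endless lures.

A function $f$ of either other kind has infinitely many labels. For the third kind, this holds because $t\ge1$ in CHECK. Each label $a$ of $f$ satisfies $h_a\supseteq f$. Moreover, every pair with value 1 in $h_a$ belongs to some $e_p$ of the same process, and hence to $f$. So no two of these $h_a$ conflict, and (R) gives part 1.

Now let $M$ semantically generalize $C$. All calls of its process return by Lemma 1. We consider two cases.

Case 1. Every phase ends. Let $f=\bigcup_p e_p$. The numbers $r<t$ which end phase $p$ satisfy
$$e_p\subseteq d_r\subseteq b_{r+1}\subseteq b_t\subseteq f,\qquad M[d_r](x_t)=0,\qquad f(x_t)=1.$$
Since $p$ is arbitrary, $M$ does not semantically generalize $f$. So this case is impossible.

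Case 2. Some phase has infinitely many steps. Let $f=\bigcup_s b_s$ for this phase. Since CHECK never succeeds, for $r<t$ the pair $(x_t,0)$ belongs to $M[d_t]$ but not to $M[d_r]$. Thus the functions $M[d_s]$ are pairwise distinct. Every $c\in D(f)$ is contained in almost all $d_s$, and part 2 follows. ∎

## 6. Conclusion

For partial functions, a machine that eventually returns only correct programs may be unable to settle on what those programs compute. Theorem 1 confines the instability to a finite table which eventually leaves each argument alone. Theorems 2–4 show that the table can be unavoidable, that its size may exceed every recursive bound, and that any finite pattern of conflicts may be forced. Theorems 5 and 6 identify two finiteness conditions which together, but not separately, make convergence possible.

Our classes are obtained by diagonalization, and we do not know a class from programming practice on which convergence fails. It also remains open whether every class in $\mathrm{SEM}(H)$ can be generalized with a number of functions bounded in terms of $H$ alone. Theorem 5 answers this when $H$ has no edges. The following figure places the criteria, with the more powerful ones above.

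```
      semantic generalizations
      = generalizations that end within one class DU(j)
            |                           |
           ...                        SEM(H),
          CONV^2                ordered as finite graphs
          CONV^1                  under homomorphism
            |                           |
      convergent generalizations:  CONV^0 = SEM(K_1)
                          |
              syntactic generalizations
```
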